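\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\RevR}{\mathit{RevR}_T}
\newcommand{\FairR}{\mathit{FairR}_T}

\title{Fair Revenue Maximizing Cake Division in Adversarial Bandits:\\ A Short Proof with a Corrected Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online cake division, an owner sells pieces one at a time and observes only the valuation of the agent who receives each piece. Ghodsi and Mirfakhar state that their algorithm FRM EXP\_3 has sub-linear Revenue Regret and sub-linear Fairness Regret in a class of Fine Environments. We show that this is false at the standard EXP\_3 learning rate, even for two identical agents. We then prove it for the same algorithm with a slower rate. The proof consists of one telescoping sum and one application of Chebyshev's inequality, and it treats environments with and without domination together.
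\end{abstract}

\noindent\textbf{Keywords:} cake division $\cdot$ fairness $\cdot$ adversarial bandits $\cdot$ exponential weights $\cdot$ sub-linear regret

\section{Introduction}

Cake-cutting, which goes back to Steinhaus \cite{steinhaus}, asks how to share a divisible resource among agents who value its parts differently. Ghodsi and Mirfakhar \cite{gm} study a version in which the cake is sold over $T$ rounds and the valuations are unknown to the owner. The owner wants to earn nearly as much as the best single agent would have paid for everything. The owner also wants all agents to end with nearly equal value. The two shortfalls are called Revenue Regret and Fairness Regret.

Each regret alone can be made sub-linear, but in general the two cannot be made so together. The main result of \cite{gm}, stated there as Theorems 5 and 7, is that a mixture of EXP\_3 and a greedy rule achieves both goals in \emph{Fine Environments}. In these environments either no agents dominate the others, or the agents dominate in turn with leads in the ratio $1:2:\dots:n$.

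That result needs a correction before it can be proved. The only learning rate specified in \cite{gm} is $\eta=\sqrt{\log n/(nT)}$, and \emph{at that rate both theorems are false} (Section~\ref{sec:limits}). We prove their conclusion, that both regrets are sub-linear, after changing $\eta$ and nothing else in the algorithm. Both regrets are $O(\sqrt{DT}+T/\log T)$, where $D=o(T)$ is the tolerance in the definition of the environment. Thus the $O(\sqrt T)$ revenue bound of the standard tuning is lost. The new rate depends on $D$, and we show that this is unavoidable. The hypotheses of \cite{gm} are informal, and Section~\ref{sec:fine} says exactly how we read them.

The argument in \cite{gm} uses the EXP\_3 regret theorem, a separate treatment of quasi-uniform valuations, a reduction from sets of agents to individuals, a two-agent lemma, and inductions over trends and over sequences of trends. We need only two observations. With full information, exponential weighting earns on any interval the increase in the best agent's total (Lemma~\ref{lem:potential}). With a slow rate, bandit feedback barely changes what each agent receives (Lemma~\ref{lem:track}). Both are proved in full, and no bandit result is imported.

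\subsection{Related Works}

We know of no treatment of this theorem other than \cite{gm}. The idea that a trend pays its agent the increase in the best total appears in Lemma 6 there. Our Theorems~\ref{thm:min} and~\ref{thm:imp} are also from \cite{gm}, with shortened proofs. Procaccia, Schiffer and Zhang \cite{psz} study fair division with bandit feedback in a different, stochastic model.

EXP\_3 is due to Auer et al.\ \cite{acfs}, and the version used here follows Lattimore and Szepesv\'ari \cite{ls}. Lemma~\ref{lem:potential} is the standard potential argument for Hedge \cite{fs}, used in both directions. Gofer and Mansour \cite{gofer} study the lower bound on regret that it contains, and Blum et al.\ \cite{blum} use such a two-sided bound to obtain group fairness.

The stopping argument in Lemma~\ref{lem:track} is a standard device for fluid limits; see Darling and Norris \cite{dn}. In a similar spirit, Braverman et al.\ \cite{bmsw} show that EXP\_3 with forced exploration rarely plays an arm whose true total is far behind. Aubert, Leh\'ericy and Reynaud-Bouret \cite{alr} bound the probabilities of EXP\_3 from below for a time of order $1/\eta$.

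Chen and Lu \cite{cl} and Halder et al.\ \cite{halder} show, in stochastic bandits, that $O(\sqrt T)$ regret forces unstable allocations. Theorem~\ref{thm:identical} exhibits the same phenomenon for FRM EXP\_3.

\section{Notation and Preliminaries}

There are $n\ge2$ agents and $T\ge 2$ rounds. We fix $n$ and let $T$ grow, and constants in $O(\cdot)$ may depend on $n$. Logarithms are natural.

\subsection{Adversarial Bandit Setting}

An adversary who knows the algorithm fixes the valuation $v_{t,i}\in[0,1]$ of each agent $i$ for each piece $t$. In round $t$ the owner gives the piece to an agent $a_t$, and observes and collects $v_{t,a_t}$. Write
\[
S_{t,i}=\sum_{s\le t}v_{s,i},\qquad M_t=\max_i S_{t,i},\qquad U_i=\sum_{t\le T}v_{t,i}\,\mathbb I\{a_t=i\}.
\]
We call $S_{t,i}$ the \emph{total} of agent $i$. The value that she actually receives is $U_i$.

\subsubsection{Revenue Regret}
The owner competes with the best single agent:
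\[
\RevR=M_T-\E\sum_i U_i .
\]

\subsubsection{Fairness Regret}
Let $F=\max_iU_i-\min_iU_i$, and let $F(OPT)\ge0$ be the least value of $F$ over all offline allocations. Then
\[
\FairR=\E F-F(OPT).
\]

\section{Independent Algorithms}

\subsection{Revenue Maximizing Algorithm}

\subsubsection{Exponential Weighting Distribution}
For a learning rate $\eta>0$ and $x\in\mathbb R^n$, put $\sigma_i(x)=e^{\eta x_i}/\sum_je^{\eta x_j}$. Adding a constant to all coordinates of $x$ does not change $\sigma(x)$. So if all coordinates of $x-y$ are within $B$ of a common number, then
\begin{equation}\label{eq:lip}
|\sigma_i(x)-\sigma_i(y)|\le|\log\sigma_i(x)-\log\sigma_i(y)|\le2\eta B .
\end{equation}

EXP\_3 keeps cumulative loss estimates $\hat Y_{t,i}$, starting from $0$. In round $t$ it draws $a_t$ from $P_t=\sigma(-\hat Y_{t-1})$ and adds $(1-v_{t,a_t})/P_{t,a_t}$ to the estimate of agent $a_t$. This is Algorithm 1 of \cite{gm}, whose scores differ from $-\hat Y_{t,i}$ by a term common to all agents.

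\subsubsection{Regret Analysis}
We first analyze the deterministic, full-information weights $q_t=\sigma(S_{t-1})$. Call $q_{t,i}v_{t,i}$ the \emph{ideal share} of agent $i$ in round $t$, and put
\[
r_t=\sum_i q_{t,i}v_{t,i},\qquad H_i=\sum_{t\le T}q_{t,i}v_{t,i}.
\]

\begin{lemma}\label{lem:potential}
If $\eta\le1$ and $0\le a\le b\le T$, then
\[
\Bigl|\sum_{a<t\le b}r_t-(M_b-M_a)\Bigr|\le\frac{\log n}{\eta}+\eta T .
\]
\end{lemma}

\begin{proof}
The potential $\Phi_t=\eta^{-1}\log\sum_ie^{\eta S_{t,i}}$ lies between $M_t$ and $M_t+\eta^{-1}\log n$. Its increment is
$\Phi_t-\Phi_{t-1}=\eta^{-1}\log\sum_iq_{t,i}e^{\eta v_{t,i}}$.
This is at least $r_t$ by Jensen's inequality. It is at most $r_t+\eta$, because $e^x\le1+x+x^2$ on $[0,1]$ and $\log(1+y)\le y$. Sum over $a<t\le b$.
\end{proof}

\subsection{Fairness Minimizing Algorithm}

\emph{Allocate to Min} gives each piece to an agent who has received the least value so far. We need its guarantee only for the counterexamples in Section~\ref{sec:limits}.

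\begin{theorem}[{\cite[Theorem 3]{gm}}]\label{thm:min}
Allocate to Min has $F\le1$. In particular, $F(OPT)\le1$.
\end{theorem}

\begin{proof}
If some numbers are within $1$ of one another, they remain so when the smallest is increased by at most $1$.
\end{proof}

\section{Fair Revenue Maximizing Algorithm}

\subsection{Impossibility}

\begin{theorem}[{\cite[Theorem 4]{gm}}]\label{thm:imp}
No algorithm has both regrets sub-linear against every adversary.
\end{theorem}

\begin{proof}
Let agent $1$ value every piece at $1$ and the others value every piece at $0$. The revenue and $F$ both equal $U_1$. Giving everything to agent $2$ shows that $F(OPT)=0$. Hence $\RevR+\FairR=T$.
\end{proof}

\subsection{Fine Environment}\label{sec:fine}

\subsubsection{Domination}
The \emph{lead} of $a$ over $b$ on an interval $I$ is $\sum_{t\in I}(v_{t,a}-v_{t,b})$. In \cite{gm}, domination refers to a lead of size $cf$, where $c$ is a constant and $f(x)=o(x)$. The printed definition gives only an upper bound on the lead, but the proofs there use $cf$ as its actual size, and we follow the proofs. A \emph{Fair Monotone Domination Sequence} consists of $n$ consecutive intervals, called \emph{trends}, such that agent $i$ leads the others by $icf$ on the $i$th one, up to relabelling the agents.

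We make the hypotheses of \cite{gm} precise as follows.

\begin{itemize}
\item[(A)] \emph{No domination} (Theorem 5 there). On no interval $[1,t]$ does every member of some nonempty proper set of agents lead every non-member by $cf(T)$ or more.

\item[(B)] \emph{Chains of sequences, possibly mixed with domination-free stretches} (Theorem 7 there). The horizon splits into $m=o(T)$ intervals, each a trend or a domination-free stretch. We assume only that, for a constant $C$, all leads on initial segments of each such interval $I$ are at most $Cf(|I|)$. The condition on $m$ says that the average length grows, as it must for $f=o(|I|)$ to have content.

\item[(C)] \emph{A sequence of arbitrary size.} The proof of Theorem 7 in \cite{gm} counts a lead as the leader's whole valuation. In that situation we also allow linear leads, which the printed definition excludes. Let $1\le D=o(T)$ and $L\ge0$. During an initial stretch, possibly empty, the totals stay within $D$ of one another. The remaining rounds form $n$ trends. Agent $i$ values the $i$th trend within $D$ of $iL$, and every other agent values it at most $D$.
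\end{itemize}

\subsubsection{Attributes of a Fine Environment}
One definition covers all three cases, as we check in Corollary~\ref{cor:main}.

\begin{definition}[$D$-Fine Environment]
An environment is \emph{$D$-fine with $K\ge0$ trends} if there are times $0\le t_0\le\dots\le t_K=T$ and agents $b_1,\dots,b_K$ such that:
\begin{enumerate}
\item[(F1)] $M_t-S_{t,i}\le D$ for all $i$ and all $t\le t_0$;
\item[(F2)] every agent other than $b_k$ values the trend $(t_{k-1},t_k]$ at most $D$ in total;
\item[(F3)] the $n$ numbers $G_i=\sum_{k:\,b_k=i}(M_{t_k}-M_{t_{k-1}})$ are within $D$ of one another.
\end{enumerate}
\end{definition}

\subsection{Fair Revenue Maximizing EXP\_3 (FRM EXP\_3)}

\begin{algorithm}[ht]
\caption{FRM EXP\_3 \cite{gm} with learning rate $\eta$}
\begin{algorithmic}
\State $\theta\gets1/\sqrt T$, \ $\hat Y_0\gets0$
\For{$t=1,\dots,T$}
\State With probability $1-\theta$, play a round of EXP\_3.
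\State Otherwise, play a round of Allocate to Min and keep $\hat Y_t=\hat Y_{t-1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{Comparison with the Ideal Shares}
With a slow rate no sampling probability becomes very small, so the estimates stay accurate.

\begin{lemma}\label{lem:track}
If $\eta T\le\frac18\log T$, then in every environment FRM EXP\_3 satisfies
$\E|U_i-H_i|=O(T^{3/4}\log T)$ for every $i$.
\end{lemma}

\begin{proof}
Given the past, the increment of $\hat Y_{t,i}$ has mean $(1-\theta)(1-v_{t,i})$ and second moment at most $1/P_{t,i}$. So
\[
Z_{t,i}=\hat Y_{t,i}-(1-\theta)(t-S_{t,i})
\]
is a martingale whose increments have conditional variance at most $1/P_{t,i}$. Call a time $t$ \emph{bad} if $\max_i|Z_{t,i}|>T^{3/4}$. Let $\tau$ be the first bad time, or $T$ if there is none. For $t\le\tau$ all coordinates of $\hat Y_{t-1}$ lie in $[0,2T]$, so
\[
P_{t,i}\ge e^{-2\eta T}/n\ge T^{-1/4}/n .
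\]
Therefore $\E Z_{\tau,i}^2\le nT^{5/4}$. By Chebyshev's inequality and a union bound over $i$, a bad time exists with probability at most $n^2T^{-1/4}$.

If no time is bad, each $-\hat Y_{t,i}$ is within $T^{3/4}+\theta T\le2T^{3/4}$ of $S_{t,i}-t$. Thus \eqref{eq:lip} gives, for all $t$ and $i$,
\[
\E|P_{t,i}-q_{t,i}|\le4\eta T^{3/4}+n^2T^{-1/4}=O(T^{-1/4}\log T).
\]

Finally, let $\pi_{t,i}$ be the probability that $a_t=i$ given the past, so that $|\pi_{t,i}-P_{t,i}|\le\theta$. The difference $U_i-\sum_t\pi_{t,i}v_{t,i}$ is a sum of martingale differences and has second moment at most $T$. Hence
\[
\E|U_i-H_i|\le\sqrt T+\theta T+\sum_t\E|P_{t,i}-q_{t,i}|=O(T^{3/4}\log T).\qedhere
\]
\end{proof}

\subsubsection{Regret Analysis}

\begin{theorem}[Main theorem]\label{thm:main}
Fix $K$, let $1\le D\le T$, and put
\[
\eta=\min\Bigl\{\frac{\log T}{8T},\ \frac1{\sqrt{DT}}\Bigr\},\qquad R=\sqrt{DT}+\frac{T}{\log T}.
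\]
Then FRM EXP\_3 has $\RevR\le O(R)$ in every environment, and $\FairR\le O(R)$ in every $D$-fine environment with $K$ trends. The constants depend only on $n$ and $K$.
\end{theorem}

\begin{proof}
Each of $1/\eta$, $\eta T$, $\eta DT$, $D$ and $T^{3/4}\log T$ is $O(R)$. By Lemma~\ref{lem:track} we may therefore replace every $U_i$ by $H_i$ in both regrets. Lemma~\ref{lem:potential} gives $\sum_iH_i=M_T+O(R)$, which is the revenue bound.

For $t\le t_0$, (F1) and \eqref{eq:lip} give $|q_{t,i}-1/n|\le2\eta D$. So the ideal shares of agent $i$ up to time $t_0$ sum to
\[
S_{t_0,i}/n+O(\eta DT)=M_{t_0}/n+O(R).
\]
In the $k$th trend, the ideal shares of all agents sum to $M_{t_k}-M_{t_{k-1}}+O(R)$ by Lemma~\ref{lem:potential}. By (F2), all but at most $nD$ of this goes to $b_k$. Adding up,
\begin{equation}\label{eq:shares}
H_i=M_{t_0}/n+G_i+O(R).
\end{equation}
By (F3) the $H_i$ are within $O(R)$ of one another. Since $F(OPT)\ge0$, the fairness bound follows.
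\end{proof}

\begin{corollary}[Theorems 5 and 7 of \cite{gm}, corrected]\label{cor:main}
In each of the cases (A), (B) and (C), FRM EXP\_3 has sub-linear Revenue Regret and sub-linear Fairness Regret, for a learning rate that depends only on $T$ and the parameters of the case.
\end{corollary}

\begin{proof}
It suffices to show that each case is fine with tolerance $o(T)$ and at most $n$ trends.

(A) Sort the totals at any time. Consecutive gaps are below $cf(T)$, so (F1) holds up to $t_0=T$ with tolerance $ncf(T)$. Take $K=0$.

(B) For each $\varepsilon>0$ there is $C_\varepsilon$ with $f(x)\le\varepsilon x+C_\varepsilon$ for all lengths $x$. So (F1) holds up to $t_0=T$ with tolerance $C\inf_\varepsilon(\varepsilon T+C_\varepsilon m)=o(T)$. Take $K=0$.

(C) After trend $i$, the total of agent $j$ is $M_{t_0}+jL\,\mathbb I\{j\le i\}+O(D)$. Hence $M_{t_i}=M_{t_0}+iL+O(D)$, and $G_i=L+O(D)$ for every $i$. The environment is $O(D)$-fine with $K=n$.
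\end{proof}

\subsection{Why the Correction Is Needed}\label{sec:limits}

The proof above does not use this subsection. The proof of Theorem 5 in \cite{gm} asserts that the sampling distribution stays nearly uniform when nobody dominates. At the standard rate, the noise in the estimates is enough to prevent this.

\begin{theorem}\label{thm:identical}
Let $n=2$ and $\eta=\sqrt{\log 2/(2T)}$. For all large even $T$ there are valuations with $v_{t,1}=v_{t,2}$ for every $t$ on which FRM EXP\_3 has $\FairR=\Omega(T)$.
\end{theorem}

\begin{proof}
First run the algorithm with all valuations $0$. Put $X_t=\eta(\hat Y_{t,2}-\hat Y_{t,1})$ and $h(x)=|\tanh(x/2)|$, so that $|P_{t+1,1}-P_{t+1,2}|=h(X_t)$. The step $X_{t+1}-X_t$ is $-\eta/P_{t+1,1}$ if EXP\_3 picks agent $1$, is $\eta/P_{t+1,2}$ if it picks agent $2$, and is $0$ otherwise. Given $X_t$, it has mean $0$ and second moment at least $4(1-\theta)\eta^2\ge\eta^2$.

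Fix a smooth function $g$ with $g(x)=x^2$ for $|x|\le1$ and $g(x)=2$ for $|x|\ge2$. There is an absolute constant $C$ such that $g\le Ch$ and, for large $T$,
\begin{equation}\label{eq:drift}
\E[g(X_{t+1})-g(X_t)\mid X_t]\ge\eta^2\bigl(1-Ch(X_t)\bigr).
\end{equation}
To check \eqref{eq:drift}, consider three cases.
\begin{itemize}
\item If $|X_t|\le\frac12$, the step is $O(\eta)$, so the left side equals its second moment.
\item If $\frac12<|X_t|\le3$, the step is again $O(\eta)$, so the left side is $O(\eta^2)$ by Taylor's theorem.
\item If $|X_t|>3$, a step toward $0$ has length at most $2\eta$, so the left side is $0$.
\end{itemize}
In the last two cases $h(X_t)\ge\tanh\frac14$, so a large $C$ suffices.

Let $\mu=\max_{0\le t\le T/2}\E h(X_t)$, attained at $t=s$. Summing \eqref{eq:drift} gives
\[
C\mu\ge\E g(X_{T/2})\ge\tfrac14(\log2)(1-C\mu),
\]
so $\mu$ is at least a positive absolute constant.

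Now let both agents value the first $s$ pieces at $0$ and the rest at $1$. After round $s$ all losses vanish, so the sampling distribution stays at $P_{s+1}$. Conditioning on the first $s$ rounds gives
\[
\E|U_1-U_2|\ge(1-\theta)(T-s)\mu-\theta T=\Omega(T).
\]
By Theorem~\ref{thm:min}, $F(OPT)\le1$.
\end{proof}

The next example is a Fair Monotone Domination Sequence with leads $2\delta T/3$ and $4\delta T/3$.

\begin{theorem}\label{thm:sequence}
Let $n=2$, let $3$ divide $T$, and let $0<\delta\le\frac14$. Let $v_t=(1,1-\delta)$ in the first $2T/3$ rounds and $v_t=(1-4\delta,1)$ afterwards. If $\eta\delta T\to\infty$, then FRM EXP\_3 has $\FairR\ge T/3-o(T)$.
\end{theorem}

\begin{proof}
In the first trend $\hat Y_{t,1}=0$, and $\hat Y_{t,2}$ grows by at least $\delta$ whenever EXP\_3 picks agent $2$. After $\varepsilon T$ such picks, $P_{t,2}\le e^{-\varepsilon\eta\delta T}$. So the number $N$ of pieces that agent $2$ receives in this trend satisfies
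\[
\E N\le\varepsilon T+1+Te^{-\varepsilon\eta\delta T}+\theta T
\]
for every $\varepsilon>0$, whence $\E N=o(T)$. Now $U_1\ge2T/3-N$, $U_2\le T/3+N$ and $F(OPT)\le1$.
\end{proof}

Taking $\delta=T^{-1/4}$ refutes Theorem 7 of \cite{gm} at the standard rate, with sub-linear leads.

The example also limits every other tuning. Sub-linear Revenue Regret in every environment requires $\eta T\to\infty$. Indeed, for $v_t=(1,0)$ we have $q_{t,2}\ge e^{-\eta T}/2$, so Lemma~\ref{lem:track} gives linear regret along any sequence of horizons with $\eta T$ bounded. Given $\eta T\to\infty$, the choice $\delta=(\eta T)^{-1/2}$ produces sub-linear leads and linear Fairness Regret. So no one rate serves all sub-linear $f$. The choice $\delta=\frac14$ shows that, for linear leads, the bound on the other agents' valuations in (C) cannot be dropped.

Finally, a sequence of \emph{linear} size cannot simply be repeated. Take $v_t=(1,0)$ for $L=T/6$ rounds, then $v_t=(0,1)$ for $2L$ rounds, and repeat this once. Conditions (F1) and (F2) hold with $t_0=0$ and $D=1$, but $G_1=L$ and $G_2=3L$. Equation \eqref{eq:shares} did not use (F3), so the Fairness Regret at our rate is $T/3+o(T)$. Condition (F3) is the balance that such chains need.

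\section{Conclusion}

At the standard learning rate, FRM EXP\_3 does not have the fairness guarantee stated in \cite{gm}. At a slower rate it does. Each agent then receives nearly her full-information share, which is an equal part of the initial stretch plus the increase in the best total during her own trends. In a Fine Environment these shares agree up to $o(T)$. We have not tried to optimize the sub-linear bound.

\end{document}
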